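# A Short Proof of the Logarithmic Query Bounds for Approximate Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldberg and Roth showed that, for every fixed $\epsilon\in(0,\frac12)$, finding an $\epsilon$-approximate correlated equilibrium of an $n$-player binary-action game takes $\Theta(\log n)$ randomized payoff queries. We give a short, self-contained proof of both bounds. The upper bound comes from a one-step inequality for a single potential function, and uses $O(\log n/\epsilon^2)$ queries in place of their $\tilde O(\log n/\epsilon^5)$. The lower bound comes from erasing payoffs at random, so that the queries reveal nothing about the preferred action of some players. The only tail bound needed is Markov's inequality.

## 1 Preliminaries

A game with $n$ players and two actions each has $2^n$ pure profiles, too many to read. In the payoff-query model, an algorithm names pure profiles one at a time, and learns every player's payoff at each of them. It may be adaptive and randomized, and it finishes by outputting an arbitrary probability distribution over profiles. This paper reproves the theorem of Goldberg and Roth [6] that logarithmically many queries are necessary and sufficient to find an approximate correlated equilibrium.

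**Notation.** The players are $1,\dots,n$, with $n\ge2$. Each has $m$ actions, and in a binary-action game these are $0$ and $1$. In a pure profile $a$, player $i$ plays $a^i$, the others play $a^{-i}$, and $i$ is paid $u^i(a)\in[0,1]$. For binary actions, $a\oplus i$ is $a$ with the action of $i$ flipped. We write $\mathbf 1[\cdot]$ for an indicator.

### 1.1 Definitions of approximate correlated equilibrium

Given a distribution $\psi$ over profiles, the *regret* of player $i$ for action $j$ is

$$R^i(j)=\mathbb E_{a\sim\psi}\big[u^i(j,a^{-i})-u^i(a)\big].$$

We call $\psi$ an *$\epsilon$-approximate coarse correlated equilibrium* ($\epsilon$-CCE) if all regrets are at most $\epsilon$. We call it an *$\epsilon$-approximate correlated equilibrium* ($\epsilon$-CE) if, for every player $i$ and every map $f$ from actions to actions,

$$\mathbb E_{a\sim\psi}\big[u^i(f(a^i),a^{-i})-u^i(a)\big]\le\epsilon .$$

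**Observation 1** *With binary actions, the four maps $f$ have gains $0$, $R^i(0)$, $R^i(1)$ and $R^i(0)+R^i(1)$. So every $\frac\epsilon2$-CCE is an $\epsilon$-CE, and every $\epsilon$-CE is an $\epsilon$-CCE.*

### 1.2 Related work

The upper bound of [6] runs Multiplicative Weights on payoffs estimated from a batch of queries in each round. Its proof combines a lower bound on the action probabilities, Chernoff and Hoeffding bounds, the regret theorem for Multiplicative Weights, and a noise-tolerance lemma. The lower bound of [6] gives each player a hidden type, observed through two-sided noise, and tracks the posterior odds of the types. Both methods are used again in [5].

A shorter known route to the upper bound lets each player run a bandit algorithm. The idea of reaching correlated equilibrium from realized payoffs alone goes back to Hart and Mas-Colell [7]. Auer et al. [3] proved high-probability bandit regret bounds, and the simplest earlier analysis we know is that of Neu [9]. His bound already yields $O(\log n/\epsilon^2)$ queries, so that rate is not new. His proof uses a second-order regret inequality for exponential weights, an identity relating estimated losses to incurred losses, and two applications of a concentration lemma for the estimates.

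Our update rule also comes from this literature. It is exponential weights with the estimate $\eta^{-1}\ln(1+\eta\ell/p)$ for a loss $\ell$ observed with probability $p$. This quantity appears in [9], and related logarithmic estimates are used in [2, 10]. We also take from [9] the observation that its exponential moment is linear in $\ell$.

Hart and Nisan [8] show that deterministic algorithms need exponentially many queries. Logarithmic lower bounds on the *support size* of approximate equilibria appear in [1] and in work of Balko and Čížek reported in [4]. In our model the algorithm is not charged for the support of its output.

### 1.3 Results and techniques

The $\Theta(\log n)$ theorem consists of two statements about binary-action games. Theorem numbers for [6] refer to the ECCC report.

**(U)** ([6], Theorem 2 and Corollary 2.) *An $\epsilon$-CE can be found with probability at least $1-\frac1n$ using $\tilde O(\log n/\epsilon^5)$ queries.*

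**(L)** ([6], Theorem 3.) *Let $k\ge3$ be an integer. For every algorithm making at most $\log_{k(k-1)}n$ queries, there is a game on which, with probability more than $\frac12$, its output leaves some player with regret at least $\frac12-\frac1k$.*

Section 2.1 proves (U) with $O(\log n/\epsilon^2)$ queries. The simplification is to study the potential

$$\frac{\exp(\eta\cdot\text{true cumulative regret for action }j)}{\text{current probability of action }j}.$$

A direct calculation shows that its expectation barely grows in a round. This replaces both the regret theorem and the separate analysis of estimation error in earlier proofs.

Section 2.2 proves the lower bound. We keep three ideas from [6]: a random game, hidden types, and players who are paid zero at every query. Our change is to let the noise only erase payoffs. A player whose queried payoffs were all erased has an exactly uniform type, so there are no posterior odds to track. The argument bounds the regret in the game actually drawn, whereas the calculation in [6] uses expected payoffs at unqueried profiles. It also raises the lower bound to $(1-o(1))\log_k n$.

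These two sections prove the $\Theta(\log n)$ theorem. They also give the exact constants in (L), except in some cases with at most four queries. Appendix A checks those cases, so that (L) is obtained for every $n\ge2$. We do not treat the results of [6] on well-supported equilibria.

## 2 Bounds for the query complexity of $\epsilon$-CE

### 2.1 Upper bound for $n$ players

The proof is the same for any number $m$ of actions, so we give it in that generality.

> **ONE-QUERY WEIGHTS**
>
> Parameters: $\eta=\dfrac{\epsilon}{4m}$ and $T=\left\lceil\dfrac{8m}{\epsilon^2}\ln\dfrac{nm^2}{\delta}\right\rceil$.
>
> Each player holds a distribution over her actions, initially uniform. For $t=1,\dots,T$:
>
> 1. Each player independently draws an action from her distribution. Query the resulting profile $a_t$.
> 2. A player who drew an action of probability $p$ and was paid $u$ multiplies that probability by $\dfrac{p}{p+\eta(1-u)}$. She then renormalizes her distribution.
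>
> Output the uniform distribution on the multiset $\{a_1,\dots,a_T\}$.

*Figure 1: Computing an approximate CCE with one query per round*

**Theorem 1** *Let $\epsilon,\delta\in(0,1]$. In any game with $n$ players and $m$ actions each, the algorithm of Figure 1 makes $T$ queries and outputs an $\epsilon$-CCE with probability at least $1-\delta$.*

**Proof.** Fix a player $i$ and an action $j$. Let $p_j(t)>0$ be her probability for $j$ after $t$ rounds, and put

$$X_t=\sum_{s\le t}\big(u^i(j,a_s^{-i})-u^i(a_s)\big),\qquad \Phi_t=\frac{e^{\eta X_t}}{p_j(t)} .$$

Then $\Phi_0=m$, and the output has $R^i(j)=X_T/T$.

Condition on the first $t-1$ rounds and on $a_t^{-i}$. This fixes the numbers $h_b=\eta(1-u^i(b,a_t^{-i}))\in[0,\eta]$, and player $i$ still draws each action $b$ with probability $p_b=p_b(t-1)$. If she draws $b$, then $\eta X$ changes by $h_b-h_j$, and her total mass before renormalizing is

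$$Z=1-p_b+\frac{p_b^2}{p_b+h_b}=1-h_b+\frac{h_b^2}{p_b+h_b}.$$

Since $(1-h_b)e^{h_b}\le1$ and $e^{h_b}\le2$, we have

$$Ze^{h_b}\le1+\frac{2\eta^2}{p_b+h_b}.$$

The ratio $p_j(t-1)/p_j(t)$ equals $Z$ if $b\ne j$, and $Z(p_b+h_b)/p_b$ if $b=j$. In both cases,

$$\frac{\Phi_t}{\Phi_{t-1}}\le e^{-h_j}\left(1+\frac{2\eta^2+h_j\mathbf 1[b=j]}{p_b}\right).$$

Averaging over $b$ with weights $p_b$ cancels the denominator and leaves

$$e^{-h_j}(1+2m\eta^2+h_j)\le e^{2m\eta^2}.$$

Hence $\mathbb E[e^{\eta X_T}]\le\mathbb E[\Phi_T]\le me^{2m\eta^2T}$. By Markov's inequality,

$$\Pr[X_T>\epsilon T]\le me^{(2m\eta^2-\eta\epsilon)T}=me^{-\epsilon^2T/(8m)}\le\frac{\delta}{nm}.$$

A union bound over the $nm$ pairs $(i,j)$ finishes the proof. $\square$

Apply Theorem 1 with $m=2$, accuracy $\epsilon/2$ and $\delta=1/n$. Observation 1 then gives the following strengthening of (U).

**Corollary 1** *An $\epsilon$-CE of a binary-action game can be found with probability at least $1-\frac1n$ using $\lceil128\,\epsilon^{-2}\ln(2n)\rceil$ queries.*

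### 2.2 Lower bound for $n$ players, binary actions

Fix an integer $k\ge3$.

**A distribution over games.** Give each player $i$ a uniformly random *type* $\tau_i\in\{0,1\}$. For each profile $b$, also give her a *coin* $c_i(b)$, equal to $0$ with probability $\frac1k$ and to $1$ otherwise. All these choices are independent. Her payoff is

$$u^i(b)=c_i(b)\,\mathbf 1[b^i=\tau_i].$$

Moving to a profile $b$ with $b^i=\tau_i$ from its neighbor $b\oplus i$ gains her $c_i(b)$. So for any $\psi$,

$$R^i(\tau_i)=g_i(\tau_i),\qquad\text{where}\quad g_i(j)=\sum_{b\,:\,b^i=j}\psi(b\oplus i)\,c_i(b).\tag{1}$$

Call player $i$ *unhappy* if $R^i(\tau_i)\ge\frac12-\frac1k$.

**Theorem 2** *Run any algorithm that makes at most $Q$ queries on this random game. The probability that its output leaves no player unhappy is at most*

$$\exp\left(\frac{kQ}4-\frac{n}{5k^Q}\right).$$

**Proof.** The bound is trivial if $Q>n$. Otherwise, by fixing its random choices and padding, we may assume that the algorithm is deterministic and queries a set $S$ of exactly $Q$ distinct profiles. Let the *transcript* record the payoffs and the coins of all players at these profiles.

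Call $i$ *hidden* if $c_i(b)=0$ for all $b\in S$. Each query exposes $n$ fresh coins, so the number $H$ of hidden players has distribution $\mathrm{Bin}(n,k^{-Q})$.

Condition on the transcript, which fixes $S$ and the output $\psi$. This imposes a separate condition on each pair $(\tau_i,c_i)$, so these pairs remain independent. For a hidden player, the condition says only that $c_i$ vanishes on $S$. Her type and her other coins therefore keep their original joint distribution.

Let $d_i=\sum_{b\in S}\psi(b\oplus i)$. The $n$ neighbors of any one profile have total mass at most $1$, so $\sum_id_i\le Q$. For a hidden player $i$, the quantity

$$1-g_i(0)-g_i(1)=\sum_b\psi(b\oplus i)\big(1-c_i(b)\big)$$

is nonnegative and has mean at most $d_i+\frac1k$. By Markov's inequality, it is at most $\frac2k$ with probability at least $(1-kd_i)/2$. In that event $g_i(j)\ge\frac12-\frac1k$ for some $j$, and the independent fair bit $\tau_i$ equals this $j$ with probability $\frac12$. By (1), player $i$ is unhappy with probability at least $(1-kd_i)/4$.

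By independence, the conditional probability that nobody is unhappy is at most

$$\prod_{i\text{ hidden}}e^{-(1-kd_i)/4}\le e^{(kQ-H)/4}.$$

Now average over transcripts. Since $1-e^{-1/4}>\frac15$,

$$\mathbb E[e^{-H/4}]=\big(1-(1-e^{-1/4})k^{-Q}\big)^n\le e^{-n/(5k^Q)}.\qquad\square$$

**Corollary 2** *For fixed $\epsilon\in(0,\frac12)$, the randomized query complexity of finding an $\epsilon$-CE of an $n$-player binary-action game is $\Theta(\log n)$.*

**Proof.** The upper bound is Corollary 1. For the lower bound, choose $k$ with $\frac12-\frac1k>\epsilon$, and fix any $\alpha\in(0,1)$. If $Q\le(1-\alpha)\log_kn$, Theorem 2 bounds the success probability on the random game by $\exp(O(\log n)-n^\alpha/5)$, which tends to $0$. By averaging, the same bound holds on some fixed game. $\square$

**Corollary 3** *Statement (L) holds for all $n\ge2$ and $k\ge3$.*

**Proof.** Let $Q=\lfloor\log_{k(k-1)}n\rfloor$. The bound of Theorem 2 is at most $e^{-F}$, where

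$$F=\frac{(k-1)^Q}{5}-\frac{kQ}{4}.$$

We have $F\ge0.7>\ln2$ when $Q=2$ and $k\ge5$, and also when $Q=5$ and $k\in\{3,4\}$. From these values onward $F$ increases with $Q$, since its increment is $(k-2)(k-1)^Q/5-k/4>0$. Averaging over games gives (L) in all these cases. The remaining cases have $Q\le4$ and are covered by Appendix A. $\square$

## 3 Further work

Theorem 2 does not become stronger as $\epsilon\to0$. It would be interesting to find an equally short argument that $\Omega(\log n/\epsilon^2)$ queries are needed for large $n$ when the output distribution is unrestricted. One could also look for a single potential that controls swap regret with more than two actions.

## References

[1] I. Arieli and Y. Babichenko. Simple approximate equilibria in games with many players. arXiv:1701.07956 (2017).

[2] J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research* 11 (2010).

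[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R.E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1) (2002).

[4] M. Balko, J. Grebík, P. Hubáček, M. Koutecký, M. Kripner, V. Rozhoň, R. Šámal and A. Zámečník. Bolzano: Case studies in LLM-assisted mathematical research. arXiv:2604.16989, Section 3.7 (2026).

[5] P.W. Goldberg, F.J. Marmolejo-Cossío and Z.S. Wu. Logarithmic query complexity for approximate Nash computation in large games. arXiv:1610.08906 (2016).

[6] P.W. Goldberg and A. Roth. Bounds for the query complexity of approximate equilibria. *ECCC* Report No. 136 (2013). Journal version: *ACM Transactions on Economics and Computation* 4(4) (2016).

[7] S. Hart and A. Mas-Colell. A reinforcement procedure leading to correlated equilibrium. In *Economics Essays*, Springer (2001).

[8] S. Hart and N. Nisan. The query complexity of correlated equilibria. arXiv:1305.4874 (2013).

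[9] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NIPS* (2015). arXiv:1506.03271.

[10] G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. arXiv:1503.05087 (2015).

## A The constants in (L) for few queries

This appendix is needed only to match (L) for small $n$. Throughout, $n\ge(k(k-1))^Q$ and $\theta=\frac12-\frac1k$. As before, the algorithm is deterministic and makes exactly $Q$ distinct queries, and the types are independent fair bits. In each case we give a random game in which nobody is unhappy with probability less than $\frac12$. Conditioning on the answers again fixes $\psi$ and leaves the players independent.

**Case 1: $Q=0$.** Let $u^i(a)=\mathbf 1[a^i=\tau_i]$. Each player independently has $R^i(\tau_i)\ge\frac12$ with probability at least $\frac12$. So nobody is unhappy with probability at most $2^{-n}\le\frac14$.

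**Case 2: $k\le4$ and $Q\ge1$.** Here $\theta\le\frac14$ and $n\ge6^Q$. Using independent fair bits $f_i(a^{-i})$, let

$$u^i(a)=\tfrac12\big(\mathbf 1[a^i=\tau_i]+f_i(a^{-i})\big).$$

Then $R^i(\tau_i)=\frac12\Pr_{a\sim\psi}[a^i\ne\tau_i]$.

Let $H$ count the players paid $\frac12$ at every query. Complementing both $\tau_i$ and $f_i$ replaces $u^i$ by $1-u^i$, so such a player's type is uniform given the answers. She is therefore unhappy with probability at least $\frac12$. Hence nobody is unhappy with probability at most $\mathbb E[2^{-H}]$.

A query pays $i$ exactly $\frac12$ according to a fresh fair coin, unless an earlier query differs from it only in coordinate $i$. There are at most $\binom Q2$ such exceptional (query, player) pairs. Tossing a substitute coin for each of them shows that $H\ge B-\binom Q2$ for some $B\sim\mathrm{Bin}(n,2^{-Q})$. Thus

$$\mathbb E[2^{-H}]\le2^{\binom Q2}(1-2^{-Q-1})^n\le\exp\left(\tbinom Q2-\tfrac12\,3^Q\right)<e^{-1}.$$

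**Case 3: $k\ge5$ and $Q=1$.** Use the game of Section 2.2, but condition only on the payoffs at the queried profile $s$. The number $N$ of players paid $0$ has distribution $\mathrm{Bin}(n,\frac{k+1}{2k})$. Such a player $i$ has type $s^i$ with conditional probability $\frac1{k+1}$. Her coins away from $s$ keep their original distribution, independently of her type.

Put $q=\Pr_{a\sim\psi}[a^i=s^i]$, $r=1-q$ and $d_i=\psi(s\oplus i)$. We apply Markov's inequality to (1), using the fact that $y/(y-\theta)$ decreases for $y>\theta$.

- Suppose $q\ge\frac{k-1}{2k}$. Given $\tau_i\ne s^i$, the nonnegative variable $q-g_i(\tau_i)$ has mean $q/k$. So $g_i(\tau_i)<\theta$ with probability at most $\frac{q}{k(q-\theta)}\le1-\frac1k$. Hence $i$ is unhappy with probability at least $\frac{k}{k+1}\cdot\frac1k=\frac1{k+1}$.

- Otherwise $r>\frac{k+1}{2k}$. Given $\tau_i=s^i$, the nonnegative variable $r-g_i(\tau_i)$ has mean $\frac rk+\frac{k-1}kd_i$. So $g_i(\tau_i)<\theta$ with probability at most $\frac{k+1}{3k}+\frac23(k-1)d_i$. As $\frac{k+1}{3k}\le\frac25$, player $i$ is unhappy with probability at least $\frac1{k+1}\big(\frac35-\frac23(k-1)d_i\big)$.

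In both cases $i$ is unhappy with probability at least $x-\frac{k-1}9d_i$, where $x=\frac3{5(k+1)}\le0.1$. We have $\sum_id_i\le1$, $1-e^{-x}\ge0.95x$ and $n\ge k(k-1)$. So nobody is unhappy with probability at most

$$e^{(k-1)/9}\,\mathbb E[e^{-xN}]\le\exp\left(\frac{k-1}9-0.285\,\frac nk\right)\le\exp\left(-4\left(0.285-\tfrac19\right)\right)<e^{-0.695}<\frac12.\qquad\square$$
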